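\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\oo}{\Omega}
\newcommand{\md}{\mathrm{D}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ty}{\tilde y}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\mdiv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Shape Analyticity of the Time-dependent Navier--Stokes Flow\\
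in Arbitrary Planar Open Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study how a two-dimensional time-dependent
Navier--Stokes flow depends on its domain. For every open set in the plane, we
prove that the transported velocity is a real analytic function of a Lipschitz
deformation and of the transported data. The boundary needs no regularity and
the data need not be small. For data prescribed in the ambient plane we obtain
the material derivative as a Fr\'echet derivative in the energy norm, and we
deduce the shape gradients of two cost functionals. The main tool is a
substitute for the Piola transform, whose bounds involve only the Lipschitz
constant of the deformation and are independent of the open set.\\[6pt]
\textbf{Keywords.} shape optimization; material derivative; shape holomorphy;
divergence equation; irregular domains; time-dependent Navier--Stokes
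equations.\\[6pt]
\textbf{AMS subject classifications.} 35Q30, 49K40, 49Q12.

\section{Introduction}

Gradient methods for the design of a body in an unsteady viscous fluid require
the derivative of the flow with respect to the shape of the body. The shapes
that occur are often not smooth. An airfoil may have a cusped trailing edge, a
plate or a sail is modelled by an obstacle of zero thickness, and the optimal
domains given by existence theorems are in general only known to be open.

For the scalar Dirichlet problem, differentiability with respect to Lipschitz
deformations requires no regularity of the boundary (see \cite{HP}). For
incompressible flow the deformation also changes the divergence constraint, and
the known results are more restrictive. For stationary flow in Lipschitz
domains, Bello, Fern\'andez-Cara, Lemoine and Simon \cite{BFLS} proved the
differentiability of the drag, and Cohen, Schwab and Zech \cite{CSZ} proved
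shape holomorphy. For time-dependent flow, the main theorem of Gao, Ma and Zhuang
\cite[Theorem 3.2]{GMZ} gives a directional Piola material derivative in the
weak topology of $L^2(0,T;H^1_0)$, for piecewise $C^1$ domains. Non-Newtonian
fluids are treated in \cite{SS}. The strongest earlier result known to us is due
to Fischer, Lindemann, Ulbrich and Ulbrich \cite{FLUU}. They prove Fr\'echet
differentiability of the velocity in the energy norm, and of the pressure, for
Lipschitz domains and deformations in $W^{1,\infty}\cap W^{1+s,r}$ with $s>0$,
$r>1$.

In this paper we improve these results on the velocity in three respects. The
domain is an \emph{arbitrary open set}, the deformation is only in
$W^{1,\infty}$, and the dependence on the deformation and the transported data
is \emph{real analytic} (Theorem \ref{thm:main}). For data fixed in the ambient
plane, the order of differentiability is then limited only by the smoothness of
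the data (Theorem \ref{thm:material}). In particular the weak derivative of
\cite{GMZ} is a strong one, although the force is only square integrable.

Two standard tools are unavailable here. The Piola transform of a Lipschitz map
does not preserve $H^1$, and on a general open set the divergence has no bounded
right inverse, so that the pressure need not be square integrable. We show that
the particular equation $\mdiv w=b\cdot\nabla u$, with $b$ bounded and
solenoidal and $u\in H^1_0$, can nevertheless be solved in $H^1_0$ with an
absolute constant. The proof uses a theorem of Bourgain and Brezis \cite{BB},
Ancona's Hardy inequality \cite{An}, the smoothing property of the Radon
transform \cite{Na} and Maz'ya's truncation method \cite{Ma}. We then treat the
transported constraint as a perturbation of the original one, as Danchin and
Mucha \cite[Appendix]{DM} do in $C^2$ domains, and we handle the nonlinearity
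through an integral equation in the manner of Fujita and Kato \cite{FK}.

Section 2 fixes the notation and states the problem. In Section 3 we solve the
divergence equation, construct the substitute for the Piola transform and prove
the main theorem. We then characterize the material and shape derivatives and
compute the gradients of the cost functionals by means of an adjoint state.
Section 4 contains concluding remarks.

\section{Preliminaries and statement of the problem}

\subsection{Lipschitz deformations and notations}

Let $\oo\subset\R^2$ be a nonempty open set, $0<T<\infty$ and
$Q=\oo\times(0,T)$. We write $L^q$, $H^1_0$, $H^{-1}$ for the usual spaces of
functions or vector fields on $\oo$, and $L^r(X)$ for $L^r(0,T;X)$. The $L^q$
norm is $\norm{\cdot}_q$ and $(\cdot,\cdot)$ is the bilinear $L^2$ pairing.
Elements of $H^1_0$ are extended by zero. We set
\[
V=V(\oo)=\{u\in H^1_0(\oo)^2:\ \mdiv u=0\},\qquad
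E=L^2(H^1_0)\cap C([0,T];L^2).
\]
The closure of $V$ in $L^2$ is $H$, and $P=P_\oo$ is the orthogonal projection
of $L^2$ onto $H$.

Let $\Theta=W^{1,\infty}(\R^2)^2$ and
$\cU=\{\theta\in\Theta:\norm{\md\theta}_\infty<1\}$, where
$(\md\theta)_{ij}=\partial_j\theta_i$. For $\theta\in\cU$ the map
$T_\theta=\mathrm I+\theta$ is a bi-Lipschitz homeomorphism of $\R^2$. We put
$\oo_\theta=T_\theta(\oo)$ and
\[
\gamma_\theta=\det\md T_\theta,\qquad
M_\theta=\adj\md T_\theta=\mathrm I+\adj\md\theta,\qquad
A_\theta=\gamma_\theta^{-1}M_\theta M_\theta^{\top}.
\]
Here $\adj\md\theta=(\mdiv\theta)\mathrm I-\md\theta$ is linear in $\theta$, and
its columns are divergence free. Composition with $T_\theta$ is an isomorphism
of $H^1_0(\oo_\theta)$ onto $H^1_0(\oo)$. It maps $V(\oo_\theta)$ onto
\begin{equation}\label{Vtheta}
V_\theta=\{u\in H^1_0:\ \mdiv u+\tr(\md u\,\adj\md\theta)=0\}.
\end{equation}

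The first lemma is of a standard type (compare \cite[Chapter 5]{HP}).

\begin{lemma}\label{lem:comp}
Let $k\ge1$ and $1\le q<\infty$.
\begin{itemize}
\item[(1)] If $\varphi\in W^{k,q}(\R^2)$, then
$\theta\mapsto\varphi\circ T_\theta$ is $C^k$ from $\cU$ to $L^q(\R^2)$, with
derivative $\theta'\mapsto(\md\varphi\circ T_\theta)\theta'$. The same holds
for $\varphi\in L^2(H^k(\R^2))$, with values in $L^2(L^2(\R^2))$.
\item[(2)] If $F\in L^2(H^{k-1}(\R^2))$, then
$\theta\mapsto\gamma_\theta F\circ T_\theta$ is $C^k$ from $\cU$ to
$L^2(H^{-1}(\R^2))$. Its derivative at $0$ in the direction $\theta$ is the
functional $v\mapsto-(F,\md v\,\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\psi\in L^q$, the map $\theta\mapsto\psi\circ T_\theta\in L^q$ is
continuous, by density of $C_c^\infty$. Hence (1) follows by induction from
$\varphi\circ T_{\theta+\theta'}-\varphi\circ T_\theta
=\int_0^1(\md\varphi\circ T_{\theta+s\theta'})\theta'\diff s$.
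For (2), write a component of $F$ as $\varphi-\Delta\varphi$ with
$\varphi\in L^2(H^{k+1}(\R^2))$. Its transform is
$\gamma_\theta\varphi\circ T_\theta-\mdiv(M_\theta(\nabla\varphi)\circ T_\theta)$,
to which (1) applies. The derivative is identified by differentiating
$(F,v\circ T_\theta^{-1})$ for $v\in C_c^\infty$.
\end{proof}

We shall use the following two results.

\begin{lemma}[\cite{BB}]\label{lem:BB}
Let $G\subset\R^2$ be a bounded Lipschitz domain and let $\rho\in L^2(G)$ have
zero integral. There is $Y\in C(\overline G)^2\cap H^1(G)^2$, vanishing on
$\partial G$, with $\mdiv Y=\rho$ and
$\norm Y_\infty+\norm{\md Y}_2\le C(G)\norm\rho_2$.
\end{lemma}

\begin{lemma}[\cite{An}]\label{lem:hardy}
If $G\subsetneq\R^2$ is a simply connected domain, then
$\int_G u^2\dist(x,\partial G)^{-2}\diff x\le16\int_G|\nabla u|^2\diff x$ for
all $u\in H^1_0(G)$.
\end{lemma}

\subsection{Statement of the shape optimization problem}

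In the model problem of \cite{GMZ}, the fluid occupies $\oo=D\setminus S$, where
$S$ is a compact obstacle in a container $D$. Its velocity and pressure satisfy
\begin{equation}\label{NS}
\left\{\begin{array}{ll}
\partial_ty-\alpha\Delta y+\md y\,y+\nabla p=f,\quad\mdiv y=0&\text{in }Q,\\
y=y_\infty\ \text{ on }\partial D,\qquad y=0\ \text{ on }\partial S,&\\
y(0)=y_0&\text{in }\oo,
\end{array}\right.
\end{equation}
with viscosity $\alpha>0$. One seeks to minimize
\[
J_1(\oo)=\frac12\int_0^T\!\!\int_\oo|y-y_d|^2\diff x\diff t
\qquad\text{or}\qquad
J_2(\oo)=\frac\alpha2\int_0^T\!\!\int_\oo|\curl y|^2\diff x\diff t .
\]
Let $h$ be a solenoidal extension of $y_\infty$ that vanishes near $S$. Put
$y=h+\ty$, $F=f+\alpha\Delta h$ and $\ty_0=y_0-h$. Then \eqref{NS} is the case
$g=h$, $a=\ty_0$ of the following problem, which makes sense in any open set.
Given
\[
d=(F,g,a)\in\mathcal D:=L^2(H^{-1})\times L^4\times L^2,
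\]
find $\ty\in L^2(V)\cap C([0,T];H)$ such that $\ty(0)=Pa$ and
\begin{equation}\label{weak}
\ddt(\ty,v)+\alpha(\md\ty,\md v)-(\md v\,(g+\ty),g+\ty)=\langle F,v\rangle
\qquad\forall v\in V.
\end{equation}

\begin{theorem}[see {\cite[Chapter III]{Te}}]\label{thm:exist}
Problem \eqref{weak} has a unique solution, and it belongs to $L^4(L^4)$. Two
solutions satisfy
\begin{equation}\label{stab}
\norm{\ty_1-\ty_2}_E\le C\big(\norm{F_1-F_2}_{L^2(H^{-1})}
+\norm{g_1-g_2}_4+\norm{P(a_1-a_2)}_2\big),
\end{equation}
where $C$ depends only on $\alpha$, $T$ and a bound for the norms of the data.
\end{theorem}

This classical result requires nothing of $\oo$. Indeed, Ladyzhenskaya's
inequality $\norm v_4^2\le C\norm v_2\norm{\md v}_2$ holds in $H^1_0$ with an
absolute constant, and $(\md v\,v,v)=0$ for $v\in V$. The linear theory in
$V\subset H\subset V'$ and a contraction in $L^4(L^4)$ give a local solution.
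The energy equality and Gronwall's lemma make it global and give \eqref{stab}.

For $\theta\in\cU$ and $d\in\mathcal D$, let $\ty$ solve \eqref{weak} in
$\oo_\theta$ with the transported data
$v\mapsto\langle F,v\circ T_\theta\rangle$, $g\circ T_\theta^{-1}$ and
$a\circ T_\theta^{-1}$. The object of our study is
\[
U(\theta,d):=\ty\circ T_\theta\in E .
\]
We call $(\theta,d)$ \textbf{compatible} if $a\in V_\theta$, that is, if the
initial value belongs to $V(\oo_\theta)$.

\section{State derivative approach}

We first construct isomorphisms between $V$ and $V_\theta$ that depend
analytically on $\theta$. They give the analyticity of the Stokes evolution, and
the implicit function theorem then gives that of $U$.

\subsection{A divergence equation in arbitrary open sets}

All constants in this subsection are absolute. For a disc $B$, the concentric
disc with $k$ times the radius is $kB$. We begin by solving the divergence
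equation with a field that avoids a set of small capacity.

\begin{lemma}\label{lem:local}
There are $\varepsilon_0,C>0$ with the following property. Let
$\zeta:\R^2\to[0,1]$ be Lipschitz with $\norm{\nabla\zeta}_2^2\le\varepsilon_0$,
and let $\zeta=0$ on an unbounded connected open set $\Gamma$. Let $B$ be a
disc, and let $\rho\in L^2(\R^2)$ vanish outside $B\cap\Gamma$ and have zero
integral. Then there is $w\in H^1(\R^2)^2$ with
\[
\mdiv w=\rho,\qquad\norm{\md w}_2\le C\norm\rho_2,\qquad
\supp w\subset\overline{4B}\cap\{\zeta\le1/2\}.
\]
\end{lemma}

\begin{proof}
By translation and scaling, $B$ is the unit disc. We may assume
$B\cap\Gamma\ne\emptyset$. We shall pull back a field given by Lemma
\ref{lem:BB} under a map whose differential vanishes on
$4B\cap\{\zeta\ge1/2\}$.

\emph{Step 1: estimates for $\zeta$.} Let $x\in\Gamma$ and take polar
coordinates $(r,\phi)$ centred at $x$. Every circle centred at $x$ meets
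$\Gamma$, so $\int\zeta^2\diff\phi\le4\int(\partial_\phi\zeta)^2\diff\phi$ on
each of them. Also $\sup_r\zeta^2\le2\int_0^\infty\zeta|\partial_r\zeta|\diff r$.
Therefore
\begin{equation}\label{polar}
\int_{\R^2}\frac{\zeta^2}{r^2}\le4\varepsilon_0,\qquad
\int_0^{2\pi}\sup_{r>0}\zeta^2\diff\phi
\le2\int_{\R^2}\frac\zeta r|\nabla\zeta|\le4\varepsilon_0 .
\end{equation}
Fix $\chi\in C_c^\infty(5B)$ with $0\le\chi\le1$ and $\chi=1$ on $4B$, and set
$\xi=\chi\zeta$. The first inequality, for some $x\in B\cap\Gamma$, gives
$\norm{\nabla\xi}_2^2\le C\varepsilon_0$.

For $\omega\in S^1$ and $s\in\R$ put
\[
m_\omega(s)=\max\{\xi(x):x\cdot\omega=s\},\qquad n_\omega=\min(1,2m_\omega).
\]
These functions are Lipschitz, uniformly in $\omega$, and are supported in
$[-5,5]$. Let $[n]^2=\int|\tau||\hat n(\tau)|^2\diff\tau$, which is a constant
multiple of $\iint|n(s)-n(s')|^2|s-s'|^{-2}\diff s\diff s'$. Then
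\begin{equation}\label{nomega}
\norm{n_\omega}_{L^1(\R)}+[n_\omega]\le C\sqrt{\varepsilon_0}.
\end{equation}
Indeed, $\norm{m_\omega}_{L^1(\R)}\le\norm{\nabla\xi}_1$. Moreover, $m_\omega$
is the trace on $\R\omega$ of the Steiner symmetrization of $\xi$ about that
line. Steiner symmetrization does not increase the Dirichlet integral (see
\cite{Ka}), so the trace inequality gives
$[n_\omega]\le2[m_\omega]\le C\norm{\nabla\xi}_2$.

\emph{Step 2: the map $\Phi$.} Define the $C^{1,1}$ map
\[
\Phi(x)=\frac1\pi\int_{S^1}\omega\int_0^{x\cdot\omega}(1-n_\omega(s))\diff s\diff\omega,
\qquad
\md\Phi(x)=\frac1\pi\int_{S^1}(1-n_\omega(x\cdot\omega))\,\omega\otimes\omega\diff\omega .
\]
Since $\int_{S^1}\omega\otimes\omega\diff\omega=\pi\mathrm I$, the symmetric
matrix $\md\Phi$ satisfies $0\le\md\Phi\le\mathrm I$. We claim that, for small
$\varepsilon_0$,
\begin{itemize}
\item[(a)] $\md\Phi=0$ on $\{\xi\ge1/2\}$, and $|\Phi(x)-x|\le1/2$ for all $x$;
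\item[(b)] $\det\md\Phi\ge1/4$ on $\Gamma$;
\item[(c)] $\Phi$ is injective on the open set $O=\{\det\md\Phi>0\}$;
\item[(d)] $|\md\Phi|^4\le C\det\md\Phi$;
\item[(e)] $\norm{\md^2\Phi}_{L^2(\R^2)}\le C$.
\end{itemize}
If $\xi(x)\ge1/2$, then $n_\omega(x\cdot\omega)=1$ for every $\omega$. Together
with \eqref{nomega} this gives (a). For $x\in\Gamma$, the second inequality in
\eqref{polar} gives $\int n_\omega(x\cdot\omega)^2\diff\omega\le C\varepsilon_0$.
Thus $\md\Phi(x)\ge\mathrm I/2$, which gives (b). If $x\in O$ and $z\neq0$, then
$(\Phi(x+z)-\Phi(x))\cdot z=\int_0^1z\cdot\md\Phi(x+sz)z\diff s>0$, which gives
(c).

For (d), fix $x$ and put $\beta=\int(1-n_\omega(x\cdot\omega))\diff\omega$. The
trace of $\md\Phi(x)$ is $\beta/\pi$, so its larger eigenvalue is comparable to
$\beta$. For a unit vector $z$, the set
$\{\omega:|\omega\cdot z|<\beta/(4\pi)\}$ has length at most $\beta/2$. Since
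$0\le1-n_\omega\le1$, we get
$z\cdot\md\Phi(x)z\ge\pi^{-1}(\beta/2)(\beta/(4\pi))^2$. Hence
$\det\md\Phi(x)\ge c\beta^4$.

For (e), let $\varphi\in C_c^\infty(\R^2)$. Fourier inversion in $s$, the
Cauchy--Schwarz inequality and Plancherel's theorem in polar coordinates give
\begin{align*}
\Big|\int\varphi\,\md^2\Phi\diff x\Big|
&\le C\int_{S^1}\!\int_\R|\tau||\hat n_\omega(\tau)||\hat\varphi(-\tau\omega)|\diff\tau\diff\omega\\
&\le C\Big(\int_{S^1}[n_\omega]^2\diff\omega\Big)^{1/2}\norm\varphi_2 ,
\end{align*}
and \eqref{nomega} applies.

\emph{Step 3: the field $w$.} By (c) and a change of variables,
\begin{equation}\label{cov}
\int(\det\md\Phi)\,\psi\circ\Phi\diff x=\int_{\Phi(O)}\psi\diff x
\qquad(\psi\ge0).
\end{equation}
Let $\tilde\rho=(\rho/\det\md\Phi)\circ(\Phi|_O)^{-1}$ on $\Phi(O)$ and
$\tilde\rho=0$ elsewhere. By (a) and (b), $\tilde\rho$ is supported in $2B$, has
zero integral, and satisfies $\norm{\tilde\rho}_2\le2\norm\rho_2$. Let $Y$ be
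given by Lemma \ref{lem:BB} for $\tilde\rho$ in $2B$, extended by zero. Its
mollifications $Y_j\in C_c^\infty(3B)^2$ converge to $Y$ uniformly and in $H^1$.

Put $w_j=(\adj\md\Phi)\,Y_j\circ\Phi$. By (a), $w_j$ is supported in
$\overline{4B}\cap\{\zeta\le1/2\}$. We have
\[
|\md w_j|\le C|\md^2\Phi|\norm{Y_j}_\infty+C|\md\Phi|^2|\md Y_j\circ\Phi| .
\]
Hence (d), (e) and \eqref{cov} give
$\norm{\md w_j}_2\le C(\norm{Y_j}_\infty+\norm{\md Y_j}_2)$. The same estimate
holds for differences. So $w_j$ converges in $H^1$ to a field $w$ with the
required support and bound. By the Piola identity,
$\mdiv w_j=(\det\md\Phi)(\mdiv Y_j)\circ\Phi$. By \eqref{cov} and
$\det\md\Phi\le1$, this converges in $L^2$ to
$(\det\md\Phi)\,\tilde\rho\circ\Phi=\rho$.
\end{proof}

\begin{theorem}\label{thm:div}
Let $\oo\subset\R^2$ be bounded and open, let $b\in L^\infty(\R^2)^2$ satisfy
$\mdiv b=0$, and let $u\in C_c^\infty(\oo)$. There is $w\in H^1_0(\oo)^2$ with
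\[
\mdiv w=b\cdot\nabla u,\qquad\norm{\md w}_2\le C\norm b_\infty\norm{\nabla u}_2,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We may assume $\norm b_\infty\le1$. For $p\in C_c^\infty(\oo)$, define
$z_p\in H^1_0$ by $(\md z_p,\md w)=(p,\mdiv w)$ for all $w\in H^1_0$. Put
\[
\sigma=|\md z_p|,\qquad\Lambda(u)=\int p\,b\cdot\nabla u\diff x .
\]
It suffices to prove, for every $p$, that
\begin{equation}\label{dual}
|\Lambda(u)|\le C\norm{\nabla u}_2\norm\sigma_2 .
\end{equation}
For then $z_p\mapsto\Lambda(u)$ is a well-defined bounded linear functional on a
subspace of $H^1_0$. A Riesz representative $w$ of the same norm satisfies
$(p,\mdiv w)=(p,b\cdot\nabla u)$ for all $p$.

Call a pair $(u,\eta)$ of Lipschitz functions with compact support in $\oo$
\emph{admissible} if both take values in $[0,1]$ and $u=0$ outside
$\{\eta=1\}$. Put $\delta=\varepsilon_0/256$.

\medskip
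\emph{Step 1. If $(u,\eta)$ is admissible and $\norm{\nabla\eta}_2^2\le2\delta$,
then}
\begin{equation}\label{step1}
|\Lambda(u)|\le C\norm{\nabla u}_2\norm\sigma_{L^2(\{\eta>0\})}.
\end{equation}
Mollify $\eta$ and multiply by a constant close to $1$. By Sard's theorem we
obtain $\tilde\eta\in C_c^\infty(\R^2)$ such that
$\norm{\tilde\eta-\eta}_\infty<1/8$, $\norm{\nabla\tilde\eta}_2^2\le4\delta$ and
$3/4$ is a regular value. The set $\{\tilde\eta=3/4\}$ is a finite union of
disjoint smooth Jordan curves. We call their interiors \emph{cells}. Two cells
are nested or have disjoint closures.

For a cell $G$, let $\Gamma_G$ be the component of the open set
$(\R^2\setminus\overline G)\cup\{\tilde\eta>1/2\}$ that contains
$\R^2\setminus G$. The \emph{children} of $G$ are the maximal cells among those
whose closure does not meet $\Gamma_G$. They lie strictly inside $G$. Let $G^*$
be $G$ with the closures of its children removed. Let $\mathcal S$ consist of
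the maximal cells, their children, the children of these, and so on. The sets
$G^*$, $G\in\mathcal S$, are pairwise disjoint, and $G\cap\Gamma_G\subset G^*$.

The open sets $G\cap\Gamma_G$, $G\in\mathcal S$, cover $\supp u$. To see this,
let $x\in\supp u$ and let $O$ be the component of $\{\tilde\eta>3/4\}$
containing $x$. The outer boundary curve of $O$ bounds a cell $G_x\ni x$, so $x$
lies in a maximal cell. Suppose that $x\in G\setminus\Gamma_G$ with
$G\in\mathcal S$. Then the connected set
$\overline O\subset\{\tilde\eta>1/2\}$ misses $\Gamma_G$. As $\Gamma_G$ is
connected and unbounded, it also misses $\overline{G_x}$. Thus $x$ lies in a
child of $G$. Since there are finitely many cells, the assertion follows.

Consequently $u=\sum_{G\in\mathcal S}u_G$, where $u_G=u1_{G\cap\Gamma_G}$ is
Lipschitz with compact support in $G\cap\Gamma_G$. Define
\[
\zeta_G=\begin{cases}
0&\text{on }\Gamma_G,\\
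1&\text{on the closures of the children of }G,\\
\min(1,8|\tilde\eta-1/2|)&\text{elsewhere.}
\end{cases}
\]
This function is continuous, because $\tilde\eta=1/2$ on $\partial\Gamma_G$ and
$\tilde\eta=3/4$ on the boundaries of the children. It is therefore Lipschitz,
with $|\nabla\zeta_G|\le8|\nabla\tilde\eta|$ almost everywhere. Thus
\[
\norm{\nabla\zeta_G}_2^2\le\varepsilon_0,\qquad
G\cap\{\zeta_G\le1/2\}\subset G^*\cap\{\eta>0\}.
\]

Take a Whitney partition of unity $\chi_k\in C_c^\infty(B_k)$ in $G$. Here
$B_k=B(x_k,r_k)$ with $r_k=\dist(x_k,\partial G)/10$, the discs $5B_k$ have
bounded overlap, and $|\nabla\chi_k|\le C/r_k$. By Lemma \ref{lem:hardy},
\[
\sum_k\norm{\nabla(\chi_ku_G)}_2^2\le C\norm{\nabla u_G}_2^2 .
\]
The function $b\cdot\nabla(\chi_ku_G)$ vanishes outside $B_k\cap\Gamma_G$, and
has zero integral since $\mdiv b=0$. By Lemma \ref{lem:local} it is the
divergence of a field with compact support in $5B_k\cap G^*\cap\{\eta>0\}$. This
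field belongs to $H^1_0(\oo)$, and the definition of $z_p$ gives
\[
|\Lambda(\chi_ku_G)|\le C\norm{\nabla(\chi_ku_G)}_2
\norm\sigma_{L^2(5B_k\cap G^*\cap\{\eta>0\})}.
\]
Summation over $k$ and $G$ and the Cauchy--Schwarz inequality yield
\eqref{step1}.

\medskip
\emph{Step 2. Every admissible pair satisfies}
\begin{equation}\label{step2}
|\Lambda(u)|\le C\mathcal E(u,\eta),\qquad
\mathcal E(u,\eta):=\int\nu\diff x,\quad
\nu:=|\nabla u|^2+|\nabla\eta|^2+\sigma^21_{\{\eta>0\}}.
\end{equation}
If $\mathcal E(u,\eta)\le\delta$, this follows from Step 1. Otherwise, since
$\nu$ is integrable with compact support, there are $r>0$ and $x_0$ such that
\[
\int_{B(x_0,r)}\nu=\max_x\int_{B(x,r)}\nu=\delta .
\]
Define $L>1$ by $2\pi/\log L=\delta/4$, and put
\[
\kappa_{x,s}(z)=\min\Big(1,\frac{\log^+(|z-x|/s)}{\log L}\Big),
\qquad\text{so that}\quad\norm{\nabla\kappa_{x,s}}_2^2=\delta/4 .
\]
The pair $u'=\min(u,\kappa_{x_0,Lr})$, $\eta'=\min(\eta,\kappa_{x_0,r})$ is
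admissible and vanishes in $B(x_0,r)$. Hence
\begin{equation}\label{drop}
\mathcal E(u',\eta')\le\mathcal E(u,\eta)-\delta+2\cdot\delta/4
=\mathcal E(u,\eta)-\delta/2 .
\end{equation}

The difference $v=u-u'$ is supported in $\overline{B(x_0,L^2r)}$. Cover this
disc by at most $C$ discs $B(x_i,r/L)$, and take a subordinate partition of
unity $\chi_i$ with $|\nabla\chi_i|\le C/r$. Let
$\eta_i=\min(\eta,1-\kappa_{x_i,r/L})$. The pair $(\chi_iv,\eta_i)$ is admissible
and vanishes outside $B(x_i,r)$. By the choice of $r$, and since $0\le v\le1$,
\[
\norm{\nabla\eta_i}_2^2\le2\delta,\qquad
\norm\sigma_{L^2(\{\eta_i>0\})}^2\le\delta,\qquad
\norm{\nabla(\chi_iv)}_2\le C .
\]
Step 1 gives $|\Lambda(v)|\le C_1$. By \eqref{drop},
\[
|\Lambda(u)|\le|\Lambda(u')|
+\frac{2C_1}\delta\big(\mathcal E(u,\eta)-\mathcal E(u',\eta')\big).
\]
After finitely many repetitions we reach a pair with $\mathcal E\le\delta$, and
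\eqref{step2} follows.

\medskip
\emph{Step 3: truncation.} Let $u\ge0$ be Lipschitz with compact support in
$\oo$. Let $\varphi$ be the continuous function that vanishes outside $(1/2,2)$,
equals $1$ at $1$, and is affine on $[1/2,1]$ and on $[1,2]$. Then
$\sum_{k\in\mathbb Z}2^k\varphi(2^{-k}s)=s$ for $s\ge0$, and
$\sum_k2^k\varphi(2^{-k}u)$ converges to $u$ in $H^1$. Let $\psi:\R\to[0,1]$ be
Lipschitz, equal to $1$ on $[1/2,2]$ and to $0$ outside $(1/4,4)$. We apply
\eqref{step2} to the pair $(\varphi(2^{-k}u),\psi(2^{-k}u))$, with $2^{-k}p$ in
place of $p$, and multiply by $4^k$:
\[
|\Lambda(2^k\varphi(2^{-k}u))|
\le C\int_{\{2^{k-2}<u<2^{k+2}\}}(|\nabla u|^2+\sigma^2)\diff x .
\]
Summation gives $|\Lambda(u)|\le C(\norm{\nabla u}_2^2+\norm\sigma_2^2)$. This
extends to $u$ of either sign by taking positive and negative parts. Replacing
$u$ by $su$ and optimizing in $s>0$, we obtain \eqref{dual}.
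\end{proof}

\subsection{A substitute for the Piola transform}

In this subsection all spaces are complexified. For complex $\theta$ we define
$V_\theta$ by \eqref{Vtheta}. For $\mu\ge1$ we give $H^1_0$ the norm
$\norm u_{(\mu)}^2=\mu\norm u_2^2+\norm{\md u}_2^2$.

\begin{lemma}\label{lem:W}
Let $\oo\subset\R^2$ be open and $\mu\ge1$. There are linear operators
$W_\mu(\theta):H^1_0\to H^1_0$, linear in $\theta\in\Theta$ and real for real
$\theta$, such that
\begin{equation}\label{W}
\mdiv W_\mu(\theta)u=\tr(\md u\,\adj\md\theta),\qquad
\norm{W_\mu(\theta)u}_{(\mu)}\le C_0\norm{\md\theta}_\infty\norm u_{(\mu)},
\end{equation}
with an absolute constant $C_0$. If $C_0\norm{\md\theta}_\infty<1$, then
$\mathrm I+W_\mu(\theta)$ is an automorphism of $H^1_0$ that maps $V_\theta$
onto $V$.
\end{lemma}

\begin{proof}
Let $\theta$ and $u\in C_c^\infty(\oo)^2$ be real. We have
$\tr(\md u\,\adj\md\theta)=\sum_ib^i\cdot\nabla u_i$, where $b^1,b^2$ are the
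divergence free columns of $\adj\md\theta$. Take a partition of unity $\chi_k$
subordinate to open squares $Q_k$ of side $\mu^{-1/2}$ with bounded overlap,
such that $|\nabla\chi_k|\le C\mu^{1/2}$. Theorem \ref{thm:div} and Poincar\'e's
inequality in $Q_k$ give $w_k\in H^1_0(\oo\cap Q_k)^2$ with
\[
\mdiv w_k=\sum_ib^i\cdot\nabla(\chi_ku_i),\qquad
\norm{w_k}_{(\mu)}\le C\norm{\md\theta}_\infty\norm{\md(\chi_ku)}_2 .
\]
The sum of the $w_k$ has the divergence and the bound required in \eqref{W}. Let
$W_\mu(\theta)u$ be its projection onto the orthogonal complement of $V$ for
$\norm\cdot_{(\mu)}$. This is the only element of that complement with the given
divergence, so it is bilinear in $(\theta,u)$. We extend it by density and by
complex bilinearity. The last assertion follows from the Neumann series and
\eqref{Vtheta}.
\end{proof}

The transported viscous and convective terms are given, for $v\in H^1_0$, by
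\[
\langle\mathcal A_\theta u,v\rangle=\alpha(\md u\,A_\theta,\md v),\qquad
\langle N_\theta(u,w),v\rangle=(\md v\,M_\theta u,w).
\]
Near $\theta=0$, both $\mathcal A_\theta:H^1_0\to H^{-1}$ and
$N_\theta:L^4\times L^4\to H^{-1}$ are bounded and holomorphic in $\theta$. For
real $\theta$, the function $u=U(\theta,d)$ takes values in $V_\theta$ for
almost every $t$, and for all $v\in V_\theta$ it satisfies
\begin{equation}\label{pulled}
\ddt(\gamma_\theta u,v)+\langle\mathcal A_\theta u,v\rangle
=\langle F+N_\theta(g+u,g+u),v\rangle,\qquad
(\gamma_\theta(u(0)-a),v)=0 .
\end{equation}

\begin{lemma}\label{lem:stokes}
There is $\delta_0=\delta_0(\alpha)\in(0,1)$ such that, for complex $\theta$
with $\norm{\md\theta}_\infty<\delta_0$, there are operators $\cG_\theta(t)$ and
$\cK_\theta F(t)=\int_0^t\cG_\theta(t-s)F(s)\diff s$ with the following
properties.
\begin{itemize}
\item[(1)] For real $\theta$, the solution of \eqref{pulled} with the term
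$N_\theta$ omitted is $\cG_\theta(\cdot)(\gamma_\theta a)+\cK_\theta F$.
\item[(2)] For $0<t\le T$ and $1<r<\infty$,
\begin{gather}
\norm{\cG_\theta(t)a}_2+t^{1/4}\norm{\cG_\theta(t)a}_4
+t^{1/2}\norm{\cG_\theta(t)a}_{H^1_0}
\le C\min\{\norm a_2,\,t^{-1/2}\norm a_{H^{-1}}\},\label{kernel}\\
\norm{\cK_\theta F}_{L^r(H^1_0)}\le C\norm F_{L^r(H^{-1})},\label{maxreg}
\end{gather}
where $C$ depends only on $\alpha$, $T$ and $r$.
\item[(3)] $\cG_\theta(t)$ and $\cK_\theta$ are power series in $\theta$. Their
homogeneous terms of degree $n$ satisfy \eqref{kernel} and \eqref{maxreg} with
the constant $C(\norm{\md\theta}_\infty/\delta_0)^n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Sigma=\{\lambda:|\lambda|\ge1,\ |\arg\lambda|\le3\pi/4\}$. For
$\lambda\in\Sigma$ and $a\in H^{-1}$ we seek $u\in V_\theta$ with
\begin{equation}\label{resolvent}
q_\theta(u,v):=\lambda(\gamma_\theta u,v)+\langle\mathcal A_\theta u,v\rangle
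=\langle a,v\rangle\qquad\forall v\in V_\theta .
\end{equation}
Choose $\mu=|\lambda|$ and $\Pi=(\mathrm I+W_\mu(\theta))^{-1}$. For
$u,v\in V$ and small $\norm{\md\theta}_\infty$, Lemma \ref{lem:W} gives
\[
|q_\theta(\Pi u,\Pi v)-q_0(u,v)|
\le C\norm{\md\theta}_\infty\norm u_{(\mu)}\norm v_{(\mu)},
\]
while $|q_0(u,\bar u)|\ge c\norm u_{(\mu)}^2$. The constants depend only on
$\alpha$. By the Lax--Milgram lemma, for small $\delta_0$ the problem
\eqref{resolvent} has a unique solution $u=\cR_\theta(\lambda)a$, and
\begin{equation}\label{resest}
|\lambda|^{1/2}\norm{\cR_\theta(\lambda)a}_2+\norm{\cR_\theta(\lambda)a}_{H^1_0}
\le C\min\{|\lambda|^{-1/2}\norm a_2,\ \norm a_{H^{-1}}\}.
\end{equation}
Problem \eqref{resolvent} does not involve $\mu$. We may therefore keep $\mu$
fixed while $\lambda$ varies locally. The form $q_\theta(\Pi\cdot,\Pi\cdot)$ on
$V$ is then holomorphic in $(\theta,\lambda)$, and hence so is
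$\cR_\theta(\lambda)$. Define
\[
\cG_\theta(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda t}\cR_\theta(\lambda)\diff\lambda ,
\]
with $\partial\Sigma$ oriented from the lower ray to the upper one. For real
$\theta$, $\cR_\theta$ is the transported resolvent of the Stokes operator of
$\oo_\theta$. So $\cG_\theta$ is the transported semigroup, and (1) is Duhamel's
formula.

Move the circular part of the contour to the radius $\max(1,1/t)$. Then
\eqref{resest} gives the $L^2$ and $H^1_0$ bounds in \eqref{kernel}, and
Ladyzhenskaya's inequality gives the $L^4$ bound. As an operator from $H^{-1}$
to $L^2$, $\cG_\theta(t)$ is $O(t^{-1/2})$ near $0$ and $O(e^t)$ at infinity,
and its Laplace transform is $\cR_\theta(\lambda)$ for
$\operatorname{Re}\lambda>1$. Thus $e^{-2t}F\mapsto e^{-2t}\cK_\theta F$ is the
Fourier multiplier with symbol $m(\tau)=\cR_\theta(2+i\tau)$. By \eqref{resest}
and Cauchy's estimate, $\norm{m(\tau)}+|\tau|\norm{m'(\tau)}\le C$ in
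$\mathcal L(H^{-1},H^1_0)$. A symbol with this property, acting between Hilbert
spaces, is an $L^r$ multiplier for $1<r<\infty$ (Mikhlin's theorem,
\cite[Theorem 6.1.6]{BL}). This proves \eqref{maxreg}.

Finally, by Cauchy's estimate in $\theta$, the homogeneous term of degree $n$ of
$\cR_\theta(\lambda)$ satisfies \eqref{resest} with the constant
$C(\norm{\md\theta}_\infty/\delta_0)^n$. It is holomorphic in $\lambda$, so the
preceding paragraph applies to it. This proves (3).
\end{proof}

\subsection{Analyticity of the state}

We return to real spaces. Let $\mathcal F=L^2(L^2)+L^4(H^{-1})$. The main result
is the following.

\begin{theorem}\label{thm:main}
Let $\oo\subset\R^2$ be any open set, bounded or not, and let $\alpha,T>0$.
\begin{itemize}
\item[(i)] For every $1<r<2$, the map
\[
U:\ \cU\times L^2(H^{-1})\times L^4\times L^2\to L^r(H^1_0)\cap L^2(L^2)
\]
is real analytic.
\item[(ii)] Every compatible point has a neighbourhood in
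$\cU\times L^2(H^{-1})\times L^4\times H^1_0$ on which there is a real analytic
map into $L^2(H^1_0)$ that agrees with $U$ at all compatible points.
\item[(iii)] If the space of forces in (ii) is replaced by $\mathcal F$, the
same holds with values in the energy space $E=L^2(H^1_0)\cap C([0,T];L^2)$.
\end{itemize}
\end{theorem}

Near $\theta=0$ the compatible points form an analytic manifold, parametrized by
$a=(\mathrm I+W_1(\theta))^{-1}a_0$ with $a_0\in V$. Parts (ii) and (iii) say in
particular that $U$ is analytic on this manifold.

\begin{proof}
Fix a point $(\theta_*,d_*)$. We have $T_\theta=T_{\theta'}\circ T_{\theta_*}$
with $\theta'=(\theta-\theta_*)\circ T_{\theta_*}^{-1}$, which is a continuous
affine function of $\theta$. Transport by $T_{\theta_*}$ is an isomorphism of
all the spaces concerned, and it preserves compatibility. Replacing $\oo$ by
$\oo_{\theta_*}$, we may assume $\theta_*=0$. Let $u_*=U(0,d_*)\in L^4(L^4)$.

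\emph{Step 1: the integral equation.} In the three cases we use the following
spaces, where $L^{q,\infty}$ denotes weak $L^q$ in time, and the following
function $z$:
\[
\begin{array}{c|c|c|c|c}
&X&Y&Y_1&z(\theta,d)\\\hline
\text{(i)}&L^r(H^1_0)\cap L^2(L^2)&L^{4,\infty}(L^4)&L^{2,\infty}(H^{-1})&
\cG_\theta(\cdot)(\gamma_\theta a)+\cK_\theta F\\
\text{(ii)}&L^2(H^1_0)&L^4(L^4)&L^2(H^{-1})&a+\cK_\theta(F-\mathcal A_\theta a)\\
\text{(iii)}&E&L^8(L^4)&L^4(H^{-1})&a+\cK_\theta(F-\mathcal A_\theta a)
\end{array}
\]
By H\"older's inequality, $N_\theta$ maps $Y\times Y$ into $Y_1$. By the
Hardy--Littlewood--Sobolev inequality and real interpolation, convolution with
$t^{-3/4}$ maps
\begin{equation}\label{HLS}
L^{2,\infty}\to L^{4,\infty},\qquad L^2\to L^4,\qquad L^{8/3}\to L^8 .
\end{equation}
Hence $\cK_\theta:Y_1\to Y$ by \eqref{kernel}. Convolution with $t^{-1/2}$ maps
$L^r(0,T)$ into $L^2(0,T)$ for $r>1$, and $t^{-1/2}\in L^{4/3}(0,T)$. So
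\eqref{kernel} and \eqref{maxreg} give $\cK_\theta:Y_1\to X$. They also give
$\cK_\theta:L^2(L^2)\to E\cap L^\infty(L^4)$ and, in case (i),
$\cG_\theta(\cdot):L^2\to X\cap Y$. By Lemma \ref{lem:stokes}(3), all these
operators are analytic in $\theta$ in the operator norm. In particular $z$ is
analytic with values in $X\cap Y$.

By Lemma \ref{lem:stokes}(1), $u=U(\theta,d)$ satisfies
\begin{equation}\label{mild}
u=z(\theta,d)+\cK_\theta N_\theta(g+u,g+u).
\end{equation}
In cases (ii) and (iii) this holds at compatible points, as one sees by applying
the lemma to $u-a$.

\emph{Step 2: a Volterra estimate.} Let $\mathcal B$ be a linear operator such
that
\begin{equation}\label{volterra}
\norm{\mathcal Bw(t)}_4\le C\int_0^t(t-s)^{-3/4}\beta(s)\norm{w(s)}_4\diff s,
\qquad\beta\in L^4(0,T).
\end{equation}
Then $\mathrm I-\mathcal B$ is invertible on each of the three spaces $Y$.
Indeed, $\mathcal B$ is bounded by \eqref{HLS} and H\"older's inequality. Divide
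$[0,T]$ into finitely many intervals on each of which $\beta$ has small $L^4$
norm. For this division $\mathcal B$ is block triangular, and its diagonal
blocks have norm at most $1/2$.

For $Y=L^{4,\infty}(L^4)$, the diagonal blocks are controlled by the
$L^{4,\infty}$ norm of $\beta$. In this case the conclusion therefore persists
if we add to $\beta$ a function whose $L^{4,\infty}$ norm is below a threshold
depending only on $C$.

\emph{Step 3: the implicit function theorem.} We have $u_*\in Y$. This needs
proof only in case (iii). There we note that $u_*$ solves the linear equation
\[
w-\cK_0N_0(g_*+u_*,w)=z(0,d_*)+\cK_0N_0(g_*+u_*,g_*).
\]
By Step 2, the right-hand side is in $L^8(L^4)$, and the equation is uniquely
solvable both in $L^8(L^4)$ and in $L^4(L^4)$.

The linearization of \eqref{mild} with respect to $u$ at $(0,d_*,u_*)$ is
$\mathrm I-\mathcal B$, where $\mathcal B$ satisfies \eqref{volterra} with
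$\beta=\norm{g_*+u_*}_4$. It is an isomorphism of $Y$. The analytic implicit
function theorem (see \cite[\S15]{De}) gives an analytic solution
$u(\theta,d)\in Y$ of \eqref{mild} near $(0,d_*)$, with $u(0,d_*)=u_*$. By
\eqref{mild} and Step 1, it is also analytic with values in $X$.

It remains to identify $u=u(\theta,d)$ with $U=U(\theta,d)$, at compatible
points in cases (ii) and (iii). The difference $w=u-U$ lies in
$L^{4,\infty}(L^4)$ and satisfies
\[
w=\cK_\theta\big[N_\theta(g+u,w)+N_\theta(w,g+U)\big].
\]
The operator on the right obeys \eqref{volterra} with
$\beta=\norm{g+u_*}_4+\norm{g+U}_4+\norm{u-u_*}_4$. The first two terms are in
$L^4(0,T)$. The third is small in $L^{4,\infty}(0,T)$ if the neighbourhood is
small. By Step 2, $w=0$.
\end{proof}

\begin{remark}
Where a square integrable pressure is available, it inherits the regularity in
(iii). Let $\oo$ be a bounded Lipschitz domain, and let $B$ be a bounded right
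inverse of $\mdiv:H^1_0\to\{q\in L^2:\int q=0\}$. For small $\theta$, the field
$v=(\mathrm I+W_1(\theta))^{-1}Bq$ satisfies $\tr(\md v\,M_\theta)=q$. So the
transported time primitive $\pi$ of the pressure is given by
\[
(\pi(t),q)=(\gamma_\theta(u(t)-a),v)
+\int_0^t\langle\mathcal A_\theta u-N_\theta(g+u,g+u)-F,v\rangle\diff s .
\]
It is therefore analytic with values in $C([0,T];L^2/\R)$.
\end{remark}

\subsection{Material derivative and shape derivative}

We now prescribe the data in the ambient plane, as in \cite{GMZ}. For an integer
$k\ge1$ we assume
\begin{equation}\label{data}
f\in L^2(H^{k-1}(\R^2)),\qquad h\in H^{k+1}(\R^2),\quad\mdiv h=0,\qquad
\ty_0\in H^k(\R^2),
\end{equation}
and we put $F=f+\alpha\Delta h$. Let $\ty_\theta$ solve \eqref{weak} in
$\oo_\theta$ with the restrictions of $F$, $h$, $\ty_0$ as data. Then
\[
u_\theta:=\ty_\theta\circ T_\theta=U(\theta,F_\theta,g_\theta,a_\theta),\qquad
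(F_\theta,g_\theta,a_\theta)
=(\gamma_\theta F\circ T_\theta,\ h\circ T_\theta,\ \ty_0\circ T_\theta)|_\oo .
\]
We reserve the symbol $\ty_0$ for the initial value, and write $\ty=u_0$ and
$y=h+\ty$ for the unperturbed flow. With $W=W_1(\theta)$ and $v,w\in H^1_0$, we
define the following distributions in $t$:
\begin{align*}
e(v)&=\ddt(\ty,v)+\alpha(\md\ty,\md v)-(\md v\,y,y)-(F,v),\\
\ell(w,v)&=\alpha(\md w,\md v)-(\md v\,w,y)-(\md v\,y,w),\\
r_\theta(v)&=e(Wv)-\ddt(\ty\mdiv\theta,v)
-\alpha\big(\md\ty\,((\mdiv\theta)\mathrm I-\md\theta-\md\theta^\top),\md v\big)\\
&\qquad+\big(\md v\,(\md h\,\theta+(\adj\md\theta)y),y\big)
+(\md v\,y,\md h\,\theta)-(F,\md v\,\theta).
\end{align*}
The term $e(Wv)$ takes the place of the pressure.

\begin{theorem}\label{thm:material}
Let $\oo\subset\R^2$ be open and assume \eqref{data}.
\begin{itemize}
\item[(1)] The map $\theta\mapsto u_\theta$ is $C^k$ from $\cU$ to
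$L^r(H^1_0)\cap L^2(L^2)$ for every $1<r<2$.
\item[(2)] Suppose that $\ty_0|_\oo\in V$, and that $f$, $h$, $\ty_0$ vanish
outside a closed set $Z\subset\R^2$. Then $\theta\mapsto u_\theta$ is real
analytic from $\{\theta\in\cU:\theta|_Z=0\}$ to $E$.
\item[(3)] Suppose that $\oo$ is bounded and $\ty_0|_\oo\in V$; here $k=1$
suffices. Then $\theta\mapsto u_\theta$ is Fr\'echet differentiable at $0$ from
$\Theta$ to $E$. The \textbf{material derivative} $\dot u$ in the direction
$\theta$ is the unique element of $E$ such that
\begin{equation}\label{material}
\left\{\begin{array}{l}
\displaystyle\ddt(\dot u,v)+\ell(\dot u,v)=r_\theta(v)\qquad\forall v\in V,\\[6pt]
\mdiv\dot u=\tr(\md\ty\,\md\theta),\qquad P\dot u(0)=P(\md\ty_0\,\theta).
\end{array}\right.
\end{equation}
\end{itemize}
\end{theorem}

In (3), the initial value need not be compatible with the perturbed domains.
Compatibility with $\oo$ itself is implicit in \cite{GMZ}, where
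$\ty\in H^1(0,T;V)$. By a change of the reference domain, (3) gives Fr\'echet
differentiability at every $\theta\in\cU$ for which
$\ty_0|_{\oo_\theta}\in V(\oo_\theta)$.

\begin{proof}
Since $H^{k+1}(\R^2)\subset W^{k,4}(\R^2)$, part (1) follows from Lemma
\ref{lem:comp} and Theorem \ref{thm:main}(i). In (2), $T_\theta$ fixes $Z$
pointwise and preserves its complement, and $\md\theta=0$ almost everywhere on
$Z$. So the transported data are independent of $\theta$ and compatible, and
Theorem \ref{thm:main}(iii) applies.

We prove (3). Let $\Pi_\theta=(\mathrm I+W_1(\theta))^{-1}$. We compare
$u_\theta$ with
\[
u^\flat_\theta=U(\theta,F_0,g_\theta,\Pi_\theta a_0),
\]
which is $C^1$ near $0$ with values in $E$, by Theorem \ref{thm:main}(iii). In
the space $\mathcal D_0=L^2(H^{-1})\times L^2$, Lemma \ref{lem:comp} gives
\begin{gather*}
(F_\theta-F_0,\ a_\theta-\Pi_\theta a_0)=L\theta+o(\norm\theta_\Theta),\\
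L\theta=\big(v\mapsto-(F,\md v\,\theta),\ \ \md\ty_0\,\theta+W_1(\theta)a_0\big).
\end{gather*}
Since $\oo$ is bounded, $L:\Theta\to\mathcal D_0$ is compact, by the theorems of
Arzel\`a--Ascoli and Rellich. Let $U'$ be the partial derivative of $U$ with
respect to $(F,a)$ at the unperturbed point, in the sense of Theorem
\ref{thm:main}(i).

Let $0\ne\theta_n\to0$ and $s_n=\norm{\theta_n}_\Theta$. For
$\xi=(G,c)\in\mathcal D_0$ put
\[
q_n(\xi)=s_n^{-1}\big[U(\theta_n,F_0+s_nG,g_{\theta_n},\Pi_{\theta_n}a_0+s_nc)
-u^\flat_{\theta_n}\big].
\]
We claim that
\begin{equation}\label{claim}
\xi_n\to\xi\ \text{ in }\mathcal D_0\quad\Longrightarrow\quad
q_n(\xi_n)\to U'\xi\ \text{ in }E .
\end{equation}
The convergence holds in $L^2(L^2)$ by Theorem \ref{thm:main}(i). So it suffices
to show that the sequence is Cauchy in $E$.

We first consider $c^\perp=c-Pc$. For $v\in V_\theta$ we have
$v+W_\mu(\theta)v\in V$, and so
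\[
|(c^\perp,v)|=|(c^\perp,W_\mu(\theta)v)|
\le C_0\norm{\md\theta}_\infty\norm{c^\perp}_2
\big(\norm v_2+\mu^{-1/2}\norm{\md v}_2\big).
\]
Letting $\mu\to\infty$ and using $|\gamma_\theta-1|\le C\norm{\md\theta}_\infty$,
we obtain for small $\theta$
\begin{equation}\label{perp}
\norm{P_{\oo_\theta}(c^\perp\circ T_\theta^{-1})}_{L^2(\oo_\theta)}
\le C\norm{\md\theta}_\infty\norm{c^\perp}_2 .
\end{equation}

Given $\varepsilon>0$, choose $G'\in L^2(L^2)$ and $c'\in V$ with
$\norm{(G-G',Pc-c')}_{\mathcal D_0}\le\varepsilon$. Put
$\xi_n'=(G',\Pi_{\theta_n}c')$. The data in $q_n(\xi_n')$ are compatible, so
$q_n(\xi_n')$ converges in $E$ by Theorem \ref{thm:main}(iii). The constant in
\eqref{stab} does not depend on the domain. Applying that estimate in
$\oo_{\theta_n}$ and using \eqref{perp}, we get
\[
\limsup_{n\to\infty}\norm{q_n(\xi_n)-q_n(\xi_n')}_E\le C\varepsilon .
\]
This proves \eqref{claim}. By \eqref{stab} it also follows that
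$U':\mathcal D_0\to E$ is bounded.

Since $L$ is compact, every sequence $\theta_n$ as above has a subsequence along
which $L\theta_n/s_n$ converges. Along it, \eqref{claim} gives
$\norm{u_{\theta_n}-u^\flat_{\theta_n}-U'L\theta_n}_E=o(s_n)$. Hence
$u_\theta-u_\theta^\flat$, and with it $u_\theta$, is Fr\'echet differentiable
at $0$ in $E$.

For $v\in V$, use in \eqref{pulled} the test function $\Pi_\theta v$, whose
derivative at $0$ is $-Wv$. Differentiation gives the evolution equation and the
initial condition in \eqref{material}. Differentiation of the constraint in
\eqref{Vtheta} gives
$\mdiv\dot u=-\tr(\md\ty\,\adj\md\theta)=\tr(\md\ty\,\md\theta)$. The difference
of two solutions of \eqref{material} lies in $L^2(V)\cap C([0,T];H)$ and solves
the homogeneous problem. Since $y\in L^4(L^4)$, it vanishes by the energy
equality and Gronwall's lemma.
\end{proof}

\begin{corollary}\label{cor:piola}
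Under the assumptions of Theorem \ref{thm:material}(3), the following hold.
\begin{itemize}
\item[(1)] The Piola pull-back $M_\theta u_\theta$ is Fr\'echet differentiable
at $0$ from $W^{2,\infty}(\R^2)^2$ to $E$, with derivative
$\dot u+(\adj\md\theta)\ty$. In particular, for $C^2$ velocity fields with
compact support, the \textbf{Piola material derivative} of \cite{GMZ} exists in
the norm of $E$.
\item[(2)] The zero extension of $\ty_\theta$ is Fr\'echet differentiable at $0$
from $\Theta$ to $L^2(L^2(\R^2))$. The \textbf{shape derivative} is
$\ty'=\dot u-\md\ty\,\theta$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (1) is the product rule, since $W^{1,\infty}$ acts on $E$ by
multiplication. For (2), write
\[
\ty_\theta-\ty=(u_\theta-\ty)\circ T_\theta^{-1}+(\ty\circ T_\theta^{-1}-\ty).
\]
Since $\norm{\varphi\circ T_\theta^{-1}-\varphi}_2\le
C\norm\theta_\infty\norm{\md\varphi}_2$, the first term is
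$\dot u+o(\norm\theta_\Theta)$. The field
$T_\theta^{-1}-\mathrm I=-\theta\circ T_\theta^{-1}$ is $O(\norm\theta_\Theta)$
in $\Theta$ and equals $-\theta+O(\norm\theta_\Theta^2)$ in $L^\infty$. By Lemma
\ref{lem:comp}, the second term is $-\md\ty\,\theta+o(\norm\theta_\Theta)$.
\end{proof}

\subsection{Adjoint state system and gradients of the cost functionals}

A general open set has no normal vector, so we give the gradients as volume
integrals. For a $2\times2$ matrix $M$ let $M^\wedge=M_{21}-M_{12}$, so that
$\curl y=(\md y)^\wedge$. Put
\begin{gather*}
\langle G_1,w\rangle=(y-y_d,w),\qquad
\langle G_2,w\rangle=\alpha(\curl y,\curl w),\\
I_1(\theta)=\int_Q\Big[\tfrac12|y-y_d|^2\mdiv\theta
+(y-y_d)\cdot\md(h-y_d)\theta\Big]\diff x\diff t,\\
I_2(\theta)=\alpha\int_Q\Big[\tfrac12|\curl y|^2\mdiv\theta
+\curl y\,\big(\theta\cdot\nabla\curl h-(\md\ty\,\md\theta)^\wedge\big)\Big]\diff x\diff t .
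\end{gather*}

\begin{theorem}\label{thm:cost}
Assume \eqref{data} and $y_d\in L^2(H^k(\R^2))$. For every open set $\oo$, the
map $\theta\mapsto J_1(\oo_\theta)$ is $C^k$ on $\cU$. Under the assumptions of
Theorem \ref{thm:material}(3), both functionals are Fr\'echet differentiable at
$0\in\Theta$, and
\begin{equation}\label{dJ}
\mathrm dJ_i(\oo;\theta)=I_i(\theta)+\int_0^T\langle G_i,\dot u\rangle\diff t,
\qquad i=1,2 .
\end{equation}
If moreover $\ty\in H^1(0,T;V)$, as in \cite{GMZ}, then
\begin{multline}\label{gradient}
\mathrm dJ_i(\oo;\theta)=I_i(\theta)+(\md\ty_0\,\theta+W\ty_0,v(0))\\
+\int_0^T\big[r_\theta(v)+(W\partial_t\ty,v)+\ell(W\ty,v)
-\langle G_i,W\ty\rangle\big]\diff t .
\end{multline}
Here the time derivatives in $r_\theta$ act on $\ty$ only, and the adjoint state
$v\in L^2(V)\cap H^1(0,T;V')$ is the solution of
\begin{equation}\label{adjoint}
-\langle\partial_tv,w\rangle+\ell(w,v)=\langle G_i,w\rangle\quad\forall w\in V,
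\qquad v(T)=0 .
\end{equation}
\end{theorem}

\begin{proof}
A change of variables gives
\begin{align*}
J_1(\oo_\theta)&=\frac12\int_Q\gamma_\theta\,
|u_\theta+(h-y_d)\circ T_\theta|^2\diff x\diff t,\\
J_2(\oo_\theta)&=\frac\alpha2\int_Q\gamma_\theta\,
\big|(\md u_\theta(\md T_\theta)^{-1})^\wedge+(\curl h)\circ T_\theta\big|^2\diff x\diff t .
\end{align*}
The differentiability statements and \eqref{dJ} follow from Theorem
\ref{thm:material} and Lemma \ref{lem:comp}.

Let $\ty\in H^1(0,T;V)$. Then $y\in L^\infty(L^4)$, so $\ell$ is bounded on
$V\times V$ and satisfies G\aa rding's inequality uniformly in $t$. Hence
\eqref{adjoint} is uniquely solvable. By \eqref{W} and \eqref{material}, the
field $w=\dot u+W\ty$ lies in $L^2(V)\cap H^1(0,T;V')$ and satisfies
\[
\langle\partial_tw,\varphi\rangle+\ell(w,\varphi)
=r_\theta(\varphi)+(W\partial_t\ty,\varphi)+\ell(W\ty,\varphi)
\qquad\forall\varphi\in V,
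\]
with $w(0)=P(\md\ty_0\,\theta+W\ty_0)$. Testing \eqref{adjoint} with $w$ and
integrating by parts in time, we find
\[
\int_0^T\langle G_i,w\rangle\diff t
=(w(0),v(0))+\int_0^T\big[\langle\partial_tw,v\rangle+\ell(w,v)\big]\diff t .
\]
We take $\varphi=v(t)$ and substitute $\dot u=w-W\ty$ in \eqref{dJ}. This gives
\eqref{gradient}.
\end{proof}

\section{Conclusion}

A planar time-dependent Navier--Stokes flow depends analytically on Lipschitz
deformations of its domain and on the transported data, whatever the open set
and the Reynolds number. For square integrable ambient forces this yields strong
material derivatives and shape gradients in volume form. Two questions are not
settled here. For initial values that are only square integrable, we prove
analyticity in $L^r(0,T;H^1_0)$ for $r<2$, but not for $r=2$. Also, our proof of
Theorem \ref{thm:div} uses the topology of the plane and does not cover three
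dimensions.

\end{document}
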